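# Almost-Sure Reachability without Controllability in Stochastic Multi-Mode Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

In a stochastic multi-mode system, a controller repeatedly picks a mode and a dwell time, and the state moves at a rate drawn from the compactly supported distribution of that mode. Somenzi, Touri and Trivedi characterized when *every* state of a bounded, open, connected safety set can almost surely be steered close to *every* other state. We treat a *given* start and target, and we count the control steps required.

In a bounded open convex safety set, the target can be approached almost surely with arbitrary precision exactly when the displacement lies in the cone of mean rates. The cost is then governed by a *depth* $r\in\{1,\dots,n-1,\infty\}$, where $n$ is the dimension. For finite $r$, following the straight segment within distance $\varepsilon$ takes $\Theta(\varepsilon^{-2^r/(2^r-1)})$ steps in expectation. Reaching the target within $\varepsilon$ takes a budget of $\Theta(\varepsilon^{-2/r}\log(1/\delta))$ steps, if the budget may be exceeded with probability $\delta\le\varepsilon^3$. For $r=\infty$ these costs are $O(1/\varepsilon)$ and $O(\log(1/\delta))$. The depth is computable in polynomial time from rational descriptions of the means and of the spans of the supports.

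## 1 Introduction

A motion planner hands a path to a lower layer, which must realize it with a few imprecise motion primitives. Two questions arise at this interface: whether the path can be realized without risk, and how many commands this takes.

Somenzi, Touri and Trivedi [11] introduced *stochastic multi-mode systems* to study the first question. Each primitive is a compactly supported distribution of velocities. Their main theorem concerns a bounded, open, connected safety set. It says that all states can be steered almost surely to all neighborhoods of all other states if and only if the mean velocities positively span $\mathbb R^n$.

This controllability condition fails for a vehicle that cannot reverse, or one that drifts in a strong current. The theorem does not say which targets such a vehicle can still reach. Its controller pushes back against each disturbance, and this is no longer possible. The theorem also gives no bound on the number of steps.

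Our main result removes the controllability requirement and gives tight bounds on the number of steps. In a bounded open convex safety set, a given target is almost surely reachable with arbitrary precision if and only if it is reachable when each mode is replaced by its mean. The "if" direction holds in every open safety set, and the theorem of [11] follows from our results.

The means do not determine the cost. Correcting the noise of one mode may require other modes, whose noise must be corrected in turn, until some noise cannot be corrected at all. We call the length of this chain the *depth*. The costs at precision $\varepsilon$ are as follows.

| Depth | Expected steps to follow a segment | Step budget to reach the target, exceeded with probability at most $\delta\le\varepsilon^3$ |
|---|---|---|
| $1$ | $\Theta(\varepsilon^{-2})$ | $\Theta(\varepsilon^{-2}\log(1/\delta))$ |
| $2$ | $\Theta(\varepsilon^{-4/3})$ | $\Theta(\varepsilon^{-1}\log(1/\delta))$ |
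| finite $r\ge1$ | $\Theta(\varepsilon^{-2^r/(2^r-1)})$ | $\Theta(\varepsilon^{-2/r}\log(1/\delta))$ |
| $\infty$ | $\Theta(\varepsilon^{-1})$, apart from a collinear case | $O(\log(1/\delta))$ |

Safety and arrival have probability one throughout, and $\delta$ refers only to lateness. The lower bounds hold for all causal policies. We also characterize all-pairs reachability for a class of unbounded convex safety sets, which includes $\mathbb R^n$ when the means span it linearly. There the criterion depends on the supports of the modes.

Deterministic multi-mode systems are due to Alur, Trivedi and Wojtczak [2], who proved the cone criterion for convex safety sets. Krishna et al. [10] treated obstacles, and Blondin, Offtermatt and Sansfaçon-Buchanan [4] treated temporal specifications, both without noise. Bhave et al. [3] showed that reachability is co-NP-complete when an adversary picks rates from polytopes. We borrow their device of writing the state as progress along a segment plus small error terms. We know of no result for the stochastic model beyond [11].

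Our definition of depth is modeled on the facial reduction of Borwein and Wolkowicz [5]. The loss of one square root per level parallels Sturm's error bounds [12]. Polynomial-time computation of growth exponents is also known for vector addition systems [6] and their probabilistic versions [1], where step lengths are fixed. Drift analysis and lower bounds by change of measure are standard techniques.

Section 2 collects background, and Section 3 states the main theorem. Section 4 proves its qualitative part with a simple policy that is optimal at depth one. Section 5 treats arbitrary depth and other safety sets. Section 6 computes the depth, and Section 7 concludes.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $B(x,\rho)$ for an open ball, and $[x,x']$ for a segment.

### 2.1 Cones

The cone generated by finitely many vectors is the set of their nonnegative combinations. It is closed, and the empty family generates $\{0\}$. By *Farkas' lemma*, if $z$ lies outside such a cone, then some vector $v$ has $v\cdot z<0$ and $v\cdot x\ge0$ for all $x$ in the cone.

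### 2.2 Martingales

We use optional stopping [7] at an almost surely finite stopping time $N$ in two forms. A supermartingale bounded below has $EX_N\le EX_0$. A martingale with bounded increments has $EX_N=EX_0$ if $EN<\infty$.

We also use the maximal Azuma–Hoeffding inequality [9]. A martingale with $X_0=0$ and increments of absolute value at most $h$ satisfies
$$P\Big(\max_{k\le M}|X_k|\ge x\Big)\le 2e^{-x^2/(2Mh^2)}.$$

The next lemma is a standard drift estimate (cf. [8]).

**Lemma 1.** *Let $\Phi_k\ge0$ be adapted, with $\Phi_0\le H$. Suppose that its increments before a stopping time $T$ have conditional mean at most $-1/2$. Then $ET\le2H$. If these increments also have absolute value at most $G\ge1$, then $Ee^{T/(16G^2)}\le e^{H/(4G^2)}$.*

*Proof.* The process $\Phi_k+k/2$, stopped at $T$, is a nonnegative supermartingale. This gives the first claim. Put $\beta=1/(4G^2)$. Since $e^x\le1+x+x^2$ for $|x|\le1$, on $\{k<T\}$ the conditional mean of $e^{\beta(\Phi_{k+1}-\Phi_k)}$ is at most $1-\beta/4$. Hence $e^{\beta(\Phi_k+k/4)}$, stopped at $T$, is a supermartingale. This gives the second claim. ∎

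## 3 Problem Formulation

A *stochastic multi-mode system* is a family $\mathcal M=\{\mu_1,\dots,\mu_\gamma\}$ of probability measures on $\mathbb R^n$, all supported in $\{\|\eta\|\le L\}$. We write $E_i$ for expectation over $\eta\sim\mu_i$, and put $\bar\mu_i=E_i\eta$. The *expected system* $\overline{\mathcal M}$ has the deterministic rates $\bar\mu_i$.

**Definition 1 (Policy).** Given a filtration $(\mathcal F_k)$, a policy consists of $\mathcal F_k$-measurable modes $m(k)$ and dwell times $d(k)\ge0$, together with an almost surely finite stopping time $N$. The state evolves by
$$y(k+1)=y(k)+d(k)\eta_{k+1},$$
where $\eta_{k+1}$ is $\mathcal F_{k+1}$-measurable and has conditional law $\mu_{m(k)}$ given $\mathcal F_k$. The *trajectory* is the polygonal line through these states, and $N$ is the *number of steps*.

We set $d(k)=0$ for $k\ge N$, and also whenever the chosen mode is the point mass at $0$. As in [11], each step draws a fresh rate, even if the mode is repeated. The policies we construct use only past observations.

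**Definition 2 (Reaching and following).** A policy *$\varepsilon$-reaches $x_t$ from $x_s$ in $S$* if $y(0)=x_s$ and, almost surely, the trajectory lies in $S$ and $y(N)\in B(x_t,\varepsilon)$. It *$\varepsilon$-follows* $[x_s,x_t]$ if this holds with $S$ replaced by the open $\varepsilon$-neighborhood of the segment.

**Problem.** Given $\mathcal M,S,x_s,x_t$, decide whether such policies exist for every $\varepsilon>0$. If so, determine the order of the following two costs.

- $F(\varepsilon)$ is the infimum of $EN$ over policies that $\varepsilon$-follow $[x_s,x_t]$.
- $D(\varepsilon,\delta)$ is the least integer $K$ such that some policy $\varepsilon$-reaches $x_t$ from $x_s$ in $S$ and has $P(N>K)\le\delta$.

For a linear subspace $V$, let $I(V)=\{i:\mu_i(V)=1\}$. Let $C(V)$ be the cone generated by the means $\bar\mu_i$ with $i\in I(V)$. Thus $C=C(\mathbb R^n)$ is the cone of all means.

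**Definition 3 (Depth).** Let $w\ne0$ and $V_0=\mathbb R^n$. If $w\in C(V_j)$, let $J_j$ be the set of indices that have a positive coefficient in some representation
$$w=\sum_{i\in I(V_j)}a_i\bar\mu_i,\qquad a_i\ge0,$$
and put $V_{j+1}=\operatorname{span}\{\bar\mu_i:i\in J_j\}$. The *depth* $r$ of $w$ is the first $j$ with $w\notin C(V_j)$, or $\infty$ if there is none.

We have $w\in V_{j+1}\subseteq V_j$. If $V_{j+1}=V_j$, the chain is constant from then on and $r=\infty$. So a finite depth is at most $n-1$, and infinite depth implies $V_{n+1}=V_n$.

Below, $c$ denotes a positive constant that may change from one occurrence to the next. Such constants, and those implicit in $O$ and $\Theta$, may depend on $\mathcal M,S,x_s,x_t$. They do not depend on the tolerances $\varepsilon,\delta,\rho$.

**Theorem 1.** *Let $S\subset\mathbb R^n$ be bounded, open and convex. Let $x_s\neq x_t$ be points of $S$, and let $r$ be the depth of $w=x_t-x_s$.*

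1. *The following are equivalent.*
   - *(a) For every $\varepsilon>0$, $\mathcal M$ can $\varepsilon$-reach $x_t$ from $x_s$ in $S$.*
   - *(b) The same holds for $\overline{\mathcal M}$.*
   - *(c) For every $v$ with $v\cdot w>0$, some mode has $v\cdot\bar\mu_i>0$. Equivalently, $w\in C$, or $r\ge1$.*
   - *(d) For every $\varepsilon>0$, $\mathcal M$ can $\varepsilon$-follow $[x_s,x_t]$.*
2. *If $1\le r<\infty$, then for small $\varepsilon$ and all $0<\delta\le\varepsilon^3$,*
$$F(\varepsilon)=\Theta\big(\varepsilon^{-2^r/(2^r-1)}\big),\qquad D(\varepsilon,\delta)=\Theta\big(\varepsilon^{-2/r}\log(1/\delta)\big).$$
3. *If $r=\infty$, then in the same range $F(\varepsilon)=O(1/\varepsilon)$ and $D(\varepsilon,\delta)=O(\log(1/\delta))$. If moreover $w\notin C(\mathbb Rw)$, then $F(\varepsilon)=\Theta(1/\varepsilon)$.*

The forms of (c) agree by Farkas' lemma. The collinear case $w\in C(\mathbb Rw)$ occurs when some mode moves only along the line of travel and has its mean pointing forward.

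## 4 Depth-One Dynamics

This section proves part 1 of Theorem 1. Its policy never corrects an error. It works at every positive depth, and Section 5 shows that its cost has optimal order at depth one.

Suppose a trajectory stays in a bounded set of diameter $\Delta$. Then $d(k)E_{m(k)}\|\eta\|\le\Delta$, so the dwell times are uniformly bounded. Consequently
$$y(k)-\sum_{l<k}d(l)\bar\mu_{m(l)}\quad\text{is a martingale with bounded increments.}\tag{1}$$
Necessity now follows by the supermartingale argument of [11].

**Lemma 2.** *Suppose $v\cdot\bar\mu_i\le0$ for all $i$. If a policy starts in $B(x_s,\varepsilon)$, stays in a bounded set, and ends in $B(x_t,\varepsilon)$, all almost surely, then $v\cdot(x_t-x_s)\le2\|v\|\varepsilon$.*

*Proof.* By (1), $v\cdot y(k)$ is a bounded supermartingale. Hence $E(v\cdot y(N))\le E(v\cdot y(0))$. ∎

For sufficiency, fix $\Lambda\ge1$ and consider a vector with a representation
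$$u=\sum_i a_i\bar\mu_i,\qquad a_i\ge0,\qquad 2L\sum_i a_i\le\Lambda.\tag{2}$$
In particular $\|u\|\le\Lambda$. A *block* with direction $u$ and size $h$ plays each mode with $a_i>0$ once, for time $ha_i$. It takes at most $\gamma$ steps and stays within $\Lambda h$ of its starting point. Its displacement is $hu+\xi$, where the *noise* $\xi$ has conditional mean zero and $\|\xi\|\le\Lambda h$. If the block uses only modes in $I(V)$, then $\xi\in V$.

We combine blocks into attempts that may fail but are always safe. A *$\rho$-trial* for $u$ starts from a state $y_0$ and a progress value $s_0\in[0,1)$. It stops after finitely many steps with a progress value $s_1\in[s_0,1]$ determined by the observations. Almost surely, it must

- stay within $\rho$ of $[y_0,y_0+(1-s_0)u]$, and
- end within $\rho$ of $y_0+(s_1-s_0)u$.

It *fails* if $s_1<1$.

**Lemma 3 (Restarting).** *Suppose that, for every integer $\ell\ge0$ and every $y_0,s_0$, there is an $\varepsilon2^{-\ell-2}$-trial for $u$ with at most $4^\ell H$ expected steps and failure probability at most $1/8$. Run these trials in order, from state $y$ and progress $0$, until one succeeds. This policy $\varepsilon$-follows $[y,y+u]$ and has $EN\le2H$.*

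*Proof.* Each trial inherits the state and progress of its predecessor. The deviations add up to at most $\sum_\ell\varepsilon2^{-\ell-2}<\varepsilon$. Trial $\ell$ is run with probability at most $8^{-\ell}$. So some trial succeeds almost surely, and $EN\le\sum_\ell8^{-\ell}4^\ell H=2H$. ∎

**Lemma 4.** *Let $u$ satisfy (2), and let $0<\varepsilon\le1$ and $0<\delta\le1/8$. Some policy using only modes with $a_i>0$ $\varepsilon$-follows $[y,y+u]$ and satisfies*
$$EN\le K,\qquad P(N>K)\le\delta,\qquad\text{where }K=c\,\varepsilon^{-2}\log(1/\delta).$$
*Here $c$ depends only on $n,\gamma,\Lambda$.*

*Proof.* For $0<\rho\le1$ put $M=\lceil8n\Lambda^2\rho^{-2}\log(2n/\delta)\rceil$. Play $M$ blocks with direction $u$ and size $h=(1-s_0)/M$, adding $h$ to the progress after each. Stop early if the sum of the noises exceeds $\rho/2$ in norm. Since $\Lambda h\le\rho/2$, this is a $\rho$-trial.

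Failure requires some coordinate of the noise sum to exceed $\rho/(2\sqrt n)$ in absolute value. By Azuma–Hoeffding, this has probability at most $2ne^{-M\rho^2/(8n\Lambda^2)}\le\delta$.

The trial takes at most $\gamma M\le c\rho^{-2}\log(1/\delta)$ steps, so Lemma 3 gives the policy and the bound on $EN$. The tail bound holds because the first trial succeeds with probability at least $1-\delta$. ∎

*Proof of Theorem 1, part 1.* Lemma 2 gives (a)⇒(c), and Lemma 4 gives (c)⇒(d). A small neighborhood of $[x_s,x_t]$ lies in $S$, so (d)⇒(a). Applying (a)⇔(c) to $\overline{\mathcal M}$ gives (b)⇔(c). ∎

## 5 Higher-Depth Dynamics

Fix $w=x_t-x_s$ of depth $r\ge1$. We proceed in three steps.

1. We use the subspaces $V_j$ to build policies for following and reaching (Lemmas 5–7).
2. We use vectors orthogonal to these subspaces to prove lower bounds (Lemmas 8–10).
3. We assemble Theorem 1 and draw consequences for other paths and safety sets.

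### 5.1 Upper bounds

It is convenient to reverse the chain. For finite $r$, put $W_\ell=V_{r-\ell}$ for $0\le\ell\le r$. For $r=\infty$, put $W_\ell=V_n$ for all $\ell\ge0$. Then $w\in W_0\subseteq W_1\subseteq\cdots$. We call the integers $0\le\ell<r$ *levels*.

**Lemma 5.** *There are $\kappa\in(0,1]$ and $\Lambda\ge1$ with the following property. For each level $\ell$, every $u\in W_\ell$ with $\|u-w\|\le2\kappa$ has a representation (2) that uses only modes in $I(W_{\ell+1})$. Its coefficients can be chosen affine in $u$.*

*Proof.* Write $W_\ell=V_{j+1}$ and $W_{\ell+1}=V_j$. Averaging representations of $w$ gives one whose coefficients are positive on all of $J_j$. The map $a\mapsto\sum_{i\in J_j}a_i\bar\mu_i$ is onto $V_{j+1}$, so it has a linear right inverse. Add the image of $u-w$ under this inverse to the positive coefficients. They remain positive and bounded for $u$ near $w$. Only finitely many pairs of subspaces occur, so the constants are uniform. ∎

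A block built from this representation is a *level-$\ell$ block*. It can steer within $W_\ell$, and its noise lies in $W_{\ell+1}$. The next policy lets each level correct the noise of the preceding one. We read $2^{-r}$ and $2/r$ as $0$ when $r=\infty$.

**Lemma 6 (Following).** *Let $u\in W_0$ with $\|u-w\|\le\kappa$, and let $0<\varepsilon\le1$. Some policy $\varepsilon$-follows $[y,y+u]$ with*
$$EN\le c\,\varepsilon^{-1/(1-2^{-r})}.$$
*If $r=\infty$, it uses only modes in $I(W_0)$ and satisfies $Ee^{\beta N}\le2$, where $\beta>0$ may depend on $\varepsilon$ but not on $u$ or $y$.*

*Proof.* **Parameters.** Fix $0<\rho\le1$ and put $b=2\Lambda^2/\kappa$. Choose thresholds $\rho_\ell$ and block sizes $h_\ell$ as follows:
$$\begin{aligned}
r<\infty:&\qquad \rho_\ell=\rho,&& h_\ell=\frac{\rho}{b}\,\alpha^{2^\ell},\quad\text{where }\alpha=(\rho/16)^{1/(2^r-1)};\\
r=\infty:&\qquad \rho_\ell=2^{-\ell}\rho,&& h_\ell=\frac{\rho_\ell}{4b}.
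\end{aligned}$$
In both cases,
$$h_\ell\le h_0\le1,\qquad \Lambda h_\ell\le\rho_{\ell+1}\le\rho_\ell,\qquad h_{\ell+1}\rho_{\ell+1}=b\,h_\ell^2.\tag{3}$$

**The trial.** Keep a progress variable $s$, initially $s_0$. For each level $\ell$, keep an error vector $e_{\ell+1}\in W_{\ell+1}$, initially zero. Repeat the following.

1. Stop if $s\ge1$. If $r<\infty$, also stop if $\|e_r\|>\rho$.
2. Let $\ell$ be the largest positive level with $\|e_\ell\|>\rho_\ell$, or $0$ if there is none.
3. If $\ell=0$, play a level-$0$ block with direction $u$ and size $h_0$. Otherwise put $\hat e=e_\ell/\|e_\ell\|$, play a level-$\ell$ block with direction $u-\kappa\hat e$ and size $h_\ell$, and subtract $\kappa h_\ell\hat e$ from $e_\ell$.
4. Add $h_\ell$ to $s$, and add the noise of the block to $e_{\ell+1}$.

Only finitely many errors are nonzero at any time, so instruction 2 is well defined. Lemma 5 supplies the blocks. Between blocks, the state equals
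$$y_0+(s-s_0)u+\sum_{\ell\ge1}e_\ell.$$

**Safety.** A level-$\ell$ block is played only when $\|e_{\ell+1}\|\le\rho_{\ell+1}$. The subtraction in instruction 3 shortens $e_\ell$. By (3), every error therefore satisfies $\|e_\ell\|\le2\rho_\ell$ at all times.

Motion within a block, or the final overshoot of $s$ beyond $1$, adds at most $\Lambda h_0\le\rho$ to the deviation. The total is at most $(2r+1)\rho$ for finite $r$, and at most $3\rho$ otherwise. With $s_1=\min(s,1)$, we thus have a $3n\rho$-trial, provided it terminates.

**Number of blocks.** Consider
$$\Phi=1+\frac{1-s}{h_0}+\sum_{1\le\ell<r}\frac{\|e_\ell\|^2}{\kappa h_\ell\rho_\ell}.$$
It is nonnegative because $s\le1+h_0$, and initially it is at most $2/h_0$. A level-$0$ block lowers the progress term by $1$. A block of level $\ell\ge1$ lowers $\|e_\ell\|^2$ by
$$\kappa h_\ell(2\|e_\ell\|-\kappa h_\ell)\ge\kappa h_\ell\rho_\ell,$$
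so it lowers the corresponding term by at least $1$.

The only term that can increase is that of $e_{\ell+1}$, when it is present. The noise is centered, so by (3) the conditional mean of this increase is at most
$$\frac{\Lambda^2h_\ell^2}{\kappa h_{\ell+1}\rho_{\ell+1}}=\frac12.$$
By Lemma 1, the number $T$ of blocks satisfies $ET\le4/h_0$. The expected number of steps is therefore at most $4\gamma/h_0=c\rho^{-1/(1-2^{-r})}$.

**Finite depth.** The error $e_r$ is never corrected. It is a bounded martingale whose increments are the noises of the level-$(r-1)$ blocks. At the end of the trial,
$$E\|e_r\|^2\le\Lambda^2h_{r-1}^2\,ET\le2\kappa\rho\,\alpha^{2^r-1}\le\rho^2/8.$$
The trial thus fails with probability at most $1/8$. Since $1/(1-2^{-r})\le2$, halving $\rho$ multiplies the cost bound by at most $4$. Lemma 3 completes this case.

**Infinite depth.** The trial never fails, so one trial with $3n\rho=\varepsilon/2$ suffices. Each error term of $\Phi$ is at most $16b/\kappa$, and a block changes at most two of them. The increments of $\Phi$ are therefore bounded by $1+32b/\kappa$. Lemma 1 bounds an exponential moment of $N\le\gamma T$, uniformly in $u$ and $y$. By Jensen's inequality, decreasing the exponent makes this moment at most $2$. ∎

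If only the endpoint must be precise, the levels can be used one after another, on shorter and shorter parts of the segment.

**Lemma 7 (Reaching).** *Let $S$ be any open set containing $[x_s,x_t]$. There is $\omega>0$ such that the following holds for small $\varepsilon$ and all $0<\delta\le\varepsilon^3$. From any state $x_s+g_0$ with $g_0\in W_0$ and $\|g_0\|\le\omega$, some policy $\varepsilon$-reaches $x_t$ in $S$ with*
$$P\big(N>c\,\varepsilon^{-2/r}\log(1/\delta)\big)\le\delta.$$

*Proof.* Choose $0<\omega\le\kappa/2$ so that the closed $2\omega$-neighborhood of the segment lies in $S$. For $\lambda\in(0,1/2]$, define waypoints $p_\ell=x_t-\lambda^\ell w$.

Phase $\ell$ starts at $p_\ell+g_\ell$, where $g_\ell\in W_\ell$ and $\|g_\ell\|\le\omega\lambda^\ell$. The displacement to $p_{\ell+1}$ is $\lambda^\ell(1-\lambda)u$, where
$$u=w-\frac{g_\ell}{\lambda^\ell(1-\lambda)}\in W_\ell,\qquad\|u-w\|\le2\omega\le\kappa.$$
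Take a policy that uses only modes in $I(W_{\ell+1})$ and $\omega\lambda$-follows a segment with displacement $u$. Multiply its dwell times by $\lambda^\ell(1-\lambda)$. The phase then ends at $p_{\ell+1}+g_{\ell+1}$, with $g_{\ell+1}\in W_{\ell+1}$ and $\|g_{\ell+1}\|\le\omega\lambda^{\ell+1}$.

The trajectory stays within $2\omega$ of $[x_s,x_t]$. After $q$ phases, the distance to $x_t$ is at most $(\|w\|+\omega)\lambda^q$.

If $r<\infty$, take $q=r$ and $\lambda^r=\varepsilon/(2(\|w\|+\omega))$. In each phase use Lemma 4, with the representation from Lemma 5 and with $\delta/r$ in place of $\delta$. With probability at least $1-\delta$, the total number of steps is at most $c\lambda^{-2}\log(r/\delta)$, as required.

If $r=\infty$, take $\lambda=1/2$ and $q=\lceil\log_2(2(\|w\|+\omega)/\varepsilon)\rceil$. In each phase use Lemma 6 at the fixed precision $\omega/2$. Successive conditioning gives $Ee^{\beta N}\le2^q$, with $\beta$ independent of $\varepsilon$. Hence $P(N>K)\le2^qe^{-\beta K}$, and the claim follows because $q=O(\log(1/\delta))$. ∎

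### 5.2 Lower bounds

**Lemma 8.** *If $1\le r<\infty$, there are vectors $v_1,\dots,v_{r+1}$ such that:*

- *(i) $v_j\perp V_j$ for $1\le j\le r$, and $v_{r+1}\cdot w=-1$;*
- *(ii) $v_j\cdot\bar\mu_i\ge0$ for $1\le j\le r+1$ and $i\in I(V_{j-1})$;*
- *(iii) $E_i(v_j\cdot\eta)^2>0$ for $1\le j\le r$ and $i\notin I(V_j)$.*

*Proof.* Since $w\notin C(V_r)$, Farkas' lemma gives $v_{r+1}$. Now fix $j\le r$ and put $U=I(V_{j-1})\setminus J_{j-1}$.

For $i\in U$, we claim that $-\bar\mu_i\notin C(V_{j-1})+\mathbb Rw$. Otherwise $\bar\mu_i+z=\lambda w$ for some $z\in C(V_{j-1})$ and $\lambda\in\mathbb R$. Adding $(|\lambda|+1)w\in C(V_{j-1})$ to both sides and rescaling would show that $i\in J_{j-1}$.

Farkas' lemma therefore gives, for each $i\in U$, a vector that is orthogonal to $w$, nonnegative on $C(V_{j-1})$, and positive on $\bar\mu_i$. Let $g$ be the sum of these vectors, with $g=0$ if $U$ is empty. Since $g\cdot w=0$ and $g$ is nonnegative on $C(V_{j-1})$, it vanishes on $\bar\mu_i$ for every $i\in J_{j-1}$. Thus $g\perp V_j$.

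It follows that
$$\{v\in V_j^\perp: v\cdot\bar\mu_i>0\text{ for all }i\in U\}$$
is a nonempty open subset of $V_j^\perp$. All its elements satisfy (i) and (ii). For each $i\notin I(V_j)$, the vectors violating (iii) form a proper subspace of $V_j^\perp$. Finitely many proper subspaces cannot cover a nonempty open set. ∎

**Lemma 9 (Expected number of steps).** *Let $\varepsilon$ be small and $\rho\ge\varepsilon$. Suppose that, almost surely, a policy starts in $B(x_s,\varepsilon)$, stays within $\rho$ of $[x_s,x_t]$, and ends in $B(x_t,\varepsilon)$.*

1. *If $1\le r<\infty$, then $EN\ge c\rho^{-1}\varepsilon^{-1/(2^r-1)}$.*
2. *If $w\notin C(\mathbb Rw)$, then $EN\ge c\rho^{-1}$.*

*Proof.* Take $x_s=0$. We may assume that $\nu=EN$ is finite, and $\nu\ge1$ for small $\varepsilon$. Put
$$t_i=E\sum_{k<N}d(k)1_{\{m(k)=i\}},\qquad q_i=E\sum_{k<N}d(k)^21_{\{m(k)=i\}}.$$
These are finite, and $t_i\le\sqrt{\nu q_i}$ by Cauchy–Schwarz. Optional stopping in (1) gives
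$$\Big\|\sum_it_i\bar\mu_i-w\Big\|\le2\varepsilon.\tag{4}$$

**Part 1.** Let $\tau_j=\varepsilon+\sum_{i\notin I(V_j)}t_i$, so that $\tau_0=\varepsilon$. Fix $1\le j\le r$. Since $v_j\perp w$, (4) gives $\sum_it_i\,v_j\cdot\bar\mu_i\le c\varepsilon$. By Lemma 8(ii), negative terms occur only for $i\notin I(V_{j-1})$, and their absolute values total at most $c\tau_{j-1}$. Therefore
$$\sum_it_i\,|v_j\cdot\bar\mu_i|\le c\tau_{j-1}.\tag{5}$$

Let $z(k)=v_j\cdot y(k)$. Then $|z(k)|\le c\rho$ and $|z(N)|\le c\varepsilon$. Expanding the square and applying optional stopping gives
$$Ez(N)^2-Ez(0)^2=2E\sum_{k<N}z(k)\,d(k)\,v_j\cdot\bar\mu_{m(k)}+\sum_iq_i\,E_i(v_j\cdot\eta)^2.$$
By (5), the last sum is at most $c\varepsilon^2+c\rho\tau_{j-1}\le c\rho\tau_{j-1}$. Lemma 8(iii) now gives $q_i\le c\rho\tau_{j-1}$ for every $i\notin I(V_j)$. Since also $\varepsilon\le\sqrt{\nu\rho\tau_{j-1}}$, we obtain
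$$\tau_j\le c\sqrt{\nu\rho\,\tau_{j-1}}.$$
Iterating yields $\tau_r\le c(\nu\rho)^{1-2^{-r}}\varepsilon^{2^{-r}}$.

On the other hand, (4) gives $\sum_it_i\,v_{r+1}\cdot\bar\mu_i\le-1/2$ for small $\varepsilon$. By Lemma 8(ii), this sum is at least $-L\|v_{r+1}\|\tau_r$. So $\tau_r\ge c$, and part 1 follows.

**Part 2.** The cone $C(\mathbb Rw)$ is closed and omits $w$. Hence (4) forces $\sum_{i\notin I(\mathbb Rw)}t_i\ge c$. Let $\pi$ be the orthogonal projection onto $w^\perp$. We have $\|\pi y(k)\|\le\rho$, so $d(k)E_{m(k)}\|\pi\eta\|\le2\rho$. Every step in a mode outside $I(\mathbb Rw)$ thus has $d(k)\le c\rho$. It follows that $\nu\ge c/\rho$. ∎

For the step budget, we perturb the modes slightly so that the target lies outside the perturbed cone of means.

**Lemma 10 (Tail of the number of steps).** *Let $1\le r<\infty$, let $S$ be bounded and contain $x_s,x_t$, and let $\varepsilon$ be small. Every policy that $\varepsilon$-reaches $x_t$ from $x_s$ in $S$ satisfies, for all integers $K\ge0$,*
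$$P(N>K)\ge\varepsilon^2\exp(-cK\varepsilon^{2/r}).$$

*Proof.* Take $x_s=0$, and put $A=\sum_j\|v_j\|$ and $\Delta=\operatorname{diam}S$. Define $\sigma>0$ and $v$ by
$$\sigma^r=A(1+\Delta)\varepsilon,\qquad v=\sum_{j=1}^{r+1}\sigma^{j-1}v_j.$$
For small $\varepsilon$ we have $\sigma\le1$ and $\|v\|\le A$. By Lemma 8(i), $v\cdot w=-\sigma^r$.

We first construct, for each mode, a function $\theta_i$ on its support such that
$$E_i\theta_i=0,\qquad|\theta_i|\le c\sigma<1,\qquad E_i\big[(1+\theta_i)\,v\cdot\eta\big]\ge0.\tag{6}$$
If $i\in I(V_r)$, then $v\cdot\eta=\sigma^rv_{r+1}\cdot\eta$ almost surely, and $\theta_i=0$ works.

Otherwise $i\in I(V_{j-1})\setminus I(V_j)$ for some $1\le j\le r$. The vectors $v_1,\dots,v_{j-1}$ are orthogonal to $V_{j-1}$, so $\mu_i$-almost surely
$$v\cdot\eta=\sigma^{j-1}(X+Y),\qquad X=v_j\cdot\eta,\qquad|Y|\le\sigma AL.$$
Lemma 8 gives $E_iX\ge0$ and $E_iX^2>0$. If $E_iX>0$, then $\theta_i=0$ works for small $\sigma$. If $E_iX=0$, take $\theta_i=\sigma ALX/E_iX^2$. For small $\sigma$, the function $1+\theta_i$ is a probability density. Then $E_i[(1+\theta_i)X]=\sigma AL$ and $|E_i[(1+\theta_i)Y]|\le\sigma AL$. This proves (6).

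Let $Q$ be the probability measure on $\mathcal F_K$ whose density with respect to $P$ is
$$Z=\prod_{k<K}\big(1+\theta_{m(k)}(\eta_{k+1})\big).$$
By (6), $EZ^2\le\exp(c\sigma^2K)$, and $(v\cdot y(k))_{k\le K}$ is a bounded submartingale under $Q$. On $\{N\le K\}$ we have $\|y(K)-w\|<\varepsilon$, and otherwise this distance is at most $\Delta$. These facts also hold $Q$-almost surely. Therefore
$$0\le E_Q(v\cdot y(K))\le-\sigma^r+A\varepsilon+A\Delta\,Q(N>K).$$
Our choice of $\sigma$ gives $Q(N>K)\ge\varepsilon$. By Cauchy–Schwarz, $\varepsilon^2\le P(N>K)\,EZ^2$, which is the claim. ∎

### 5.3 Proof of the main theorem and consequences

*Proof of Theorem 1, parts 2 and 3.* Lemmas 6 and 7 give all the upper bounds. Lemma 9 with $\rho=\varepsilon$ gives the lower bounds on $F$. For finite $r$, Lemma 10 shows that $P(N>K)\le\delta$ implies $K\ge c\varepsilon^{-2/r}\log(\varepsilon^2/\delta)$. Since $\delta\le\varepsilon^3$, the logarithm is at least $\frac13\log(1/\delta)$. ∎

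**Example 1 (Every depth occurs).** Let $f_0,\dots,f_r$ be the standard basis of $\mathbb R^{r+1}$, and let $\zeta$ be a fair random sign. Take $w=f_0$ and the modes
$$f_0+\zeta f_1,\qquad f_0+f_\ell+\zeta f_{\ell+1},\qquad f_0-f_\ell+\zeta f_{\ell+1}\qquad(1\le\ell<r).$$
Then $V_j=\operatorname{span}(f_0,\dots,f_{r-j})$. No mode is supported in $V_r=\mathbb Rf_0$, so the depth is $r$.

For $r=2$ this gives three modes in $\mathbb R^3$ with $F(\varepsilon)=\Theta(\varepsilon^{-4/3})$. Replacing all three noise terms by $\zeta f_2$ gives depth one and cost $\Theta(\varepsilon^{-2})$. Replacing them by $\zeta f_1$ gives infinite depth and cost $\Theta(\varepsilon^{-1})$. These three systems have the same expected system.

A policy *$\varepsilon$-follows a polygonal path* if it starts at the first vertex and splits at stopping times into one piece per edge. Each piece must stay in the $\varepsilon$-neighborhood of its edge and end within $\varepsilon$ of that edge's endpoint.

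**Corollary 1.** *Let $r$ be the least depth of the edge vectors of a polygonal path. The path can be $\varepsilon$-followed for every $\varepsilon>0$ if and only if $r\ge1$. The optimal expected number of steps is then $\Theta(\varepsilon^{-2^r/(2^r-1)})$ for finite $r$, and $O(1/\varepsilon)$ for $r=\infty$.*

*Proof.* If there are $q$ edges, follow a translate of each from the current state, using Lemma 6 with precision $\varepsilon/q$. For necessity and the lower bound, apply Lemmas 2 and 9 to the piece belonging to an edge of least depth. ∎

**Corollary 2.** *Let $S$ be any open set, and let $x_s\ne x_t$ be points of $S$.*

1. *If $\overline{\mathcal M}$ can $\varepsilon$-reach $x_t$ from $x_s$ in $S$, then so can $\mathcal M$, with $EN<\infty$.*
2. *If $S$ is connected and $C=\mathbb R^n$, then $D(\varepsilon,\delta)=O(\log(1/\delta))$ for small $\varepsilon$ and all $0<\delta\le\varepsilon^3$.*

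*Proof.* A successful trajectory of $\overline{\mathcal M}$ is a compact polygonal path in $S$. Its edge vectors lie in $C$, and it ends in the open target ball. Following it with sufficient precision proves part 1.

If $C=\mathbb R^n$, every nonzero vector has infinite depth, with all $V_j=\mathbb R^n$. Join $x_s$ to $x_t$ by a polygonal path in $S$, and take $\omega$ from Lemma 7 for its last edge. Follow the earlier edges by Lemma 6, with a fixed total error smaller than $\omega$ and small enough to remain in $S$. The number of steps spent has an exponential moment independent of $\varepsilon$ and $\delta$. Finish with Lemma 7. ∎

The main theorem of [11] follows. If $C=\mathbb R^n$, part 2 gives reachability between all pairs. If $C\neq\mathbb R^n$, some $v\ne0$ has $v\cdot\bar\mu_i\le0$ for all $i$. In a bounded $S$, Lemma 2 then rules out targets $x_s+\lambda v$ with $\lambda>0$. Both arguments apply equally to $\overline{\mathcal M}$.

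The converse of part 1 can fail around obstacles, so convexity cannot be dropped from Theorem 1.

**Example 2.** Let $S$ be $(-1,5)\times(-3,3)$ with $[\frac12,1]\times[-1,1]$ removed. Take the modes $(1,1)$, $(1,-1)$ and $(0,\zeta)$, with $x_s=(0,0)$ and $x_t=(4,0)$.

Trajectories of the expected system satisfy $|x_2|\le x_1$, so they cannot safely cross $x_1=\frac12$. The stochastic system plays the third mode for time $2$ and arrives at $(0,\pm2)$. It alternates the first two modes with dwell time $\frac12$ until it reaches $(2,\pm2)$. It then moves diagonally to $x_t$.

It is observed in [11] that the criterion on the means need not be necessary in an unbounded set. Lemma 4 yields an exact replacement for a class of such sets, by an argument in the spirit of the gambler's doubling strategy.

**Theorem 2.** *Let $S$ be nonempty, open and convex, with recession cone $\Gamma=\{z:S+z\subseteq S\}$. Suppose that $\operatorname{int}C$ meets both $\operatorname{int}\Gamma$ and $-\operatorname{int}\Gamma$. (For $S=\mathbb R^n$, this says that the means span $\mathbb R^n$ linearly.) The following are equivalent.*

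- *(a) For all $x_s,x_t\in S$ and $\varepsilon>0$, $\mathcal M$ can $\varepsilon$-reach $x_t$ from $x_s$ in $S$.*
- *(b) For every $v\ne0$, some mode has $\mu_i\{\eta:v\cdot\eta>0\}>0$.*

*Proof.* If (b) fails for $v$, then $v\cdot y(k)$ never increases, so (a) fails.

Assume (b), and take $x_t=0$, so that $\Gamma\subseteq S$. Choose distinct $z_0,z_1\in\operatorname{int}\Gamma$ with $z_0,-z_1\in\operatorname{int}C$. Choose $\rho>0$ so that the $3\rho$-neighborhood of $[z_0,z_1]$ lies in $\Gamma$ and $B(z_1,3\rho)\subseteq-C$.

By (b), the convex cone generated by the supports lies in no closed half-space, so it equals $\mathbb R^n$. Write $z_1-z_0$ as a finite sum $\sum_la_lu_l$, where $a_l>0$ and $u_l\in\operatorname{supp}\mu_{i_l}$.

Consider the schedule that cycles $M$ times through the modes $i_l$, with dwell times $a_l/M$. Fix $M$ so large that one cycle travels at most $\rho/2$, whatever the rates. If each rate equals its $u_l$, this schedule leads from $z_0$ to $z_1$ within $\rho/2$ of the segment. Call a step *lucky* if its rate is within $\rho/(2\sum_la_l)$ of its $u_l$. All steps are lucky with some probability $p>0$.

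From the current state $y\in S$, play the following round.

1. Take the least integer $R\ge1$ with $Rz_0-y\in C$. It exists because $z_0\in\operatorname{int}C$. Use Lemma 4 to move inside $S$ to $B(Rz_0,R\rho)$.
2. Play the schedule with its dwell times multiplied by $R$. Abandon it after the first unlucky step.

During the schedule, the distance from $[Rz_0,Rz_1]$ is less than $R(\rho+3\rho/2)<3R\rho$. So the state stays in $\Gamma\subseteq S$.

With conditional probability $p$, all steps are lucky and the round ends in $B(Rz_1,3R\rho)\subseteq-C$. Lemma 4 then leads inside $S$ to $B(0,\varepsilon)$. Otherwise we begin another round. Almost surely only finitely many rounds are needed. ∎

## 6 Algorithms

Assume that each mode is given by its rational mean and a rational basis of the linear span of its support. This span is the range of $E_i(\eta\eta^{\mathsf T})$, so rational first and second moments suffice.

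**Algorithm 1: Depth$(\mathcal M,w)$.** Start with $V=\mathbb R^n$ and $j=0$, and repeat the following.

1. Compute $I(V)$ and form the polyhedron $\Pi=\{a\ge0:\sum_{i\in I(V)}a_i\bar\mu_i=w\}$.
2. If $\Pi$ is empty, return $j$.
3. Compute $J=\{i\in I(V):\sup_{a\in\Pi}a_i>0\}$ and $V'=\operatorname{span}\{\bar\mu_i:i\in J\}$.
4. If $V'=V$, return $\infty$. Otherwise replace $V$ by $V'$ and increase $j$ by one.

**Lemma 11.** *For rational $w\neq0$, Algorithm 1 computes the depth in polynomial time.*

*Proof.* The algorithm implements Definition 3. Every round that does not return lowers the dimension of $V$, and $w\in V$ throughout, so there are at most $n$ rounds. Each round uses Gaussian elimination and at most $\gamma+1$ linear programs. Every subspace after the first is spanned by input means, so the sizes of the numbers do not grow between rounds. ∎

Thus both the criterion and the exponents in Theorem 1 can be computed in polynomial time. Given a polygonal path from a planner, one runs Algorithm 1 on each edge. An edge of depth zero certifies that the path cannot be followed with arbitrary precision. Otherwise Lemma 6 supplies the controller, and Corollary 1 gives its cost.

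## 7 Conclusion

Almost-sure motion between two given states does not require the ability to move in every direction. In a bounded open convex safety set, the mean rates decide whether it is possible. The depth, which also involves the spans of the supports, determines the exponents of its cost.

Two questions remain open. The first is to characterize the reachable pairs among obstacles, where noise can help, as Example 2 shows. The second is the exact order of the *expected* number of steps when only the endpoint must be precise and the depth is finite. In a bounded open convex set, Lemma 9 gives $\Omega(\varepsilon^{-1/(2^r-1)})$, while the construction in Lemma 7 with $\delta=1/8$ gives $O(\varepsilon^{-2/r})$.
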